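# Convergent Matrix Splitting Iterations Can Be Made Finite with $n+1$ Subspace Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns two-phase methods for linear complementarity problems and bound-constrained quadratic programs in $n$ variables. Robinson, Feng, Nocedal, and Pang proved asymptotic convergence for methods of this kind. We change their subspace phase, and the rule for entering it, to obtain exact termination. For every real matrix $M$ there is a tolerance, depending on $M$ alone, with two properties. First, if the prediction iteration drives the residual to zero from every starting point, then the complementarity problem is solved exactly after at most $n+1$ subspace steps. Second, if $M$ is symmetric, then any splitting with a positive-definite first term yields an exact first-order solution of the quadratic program, or a ray of unboundedness, after at most $n+1$ subspace steps. Convexity, nondegeneracy, uniqueness, and bounded iterates are not assumed. Under the contraction hypothesis of Robinson et al., the number of splitting iterations is also bounded, in terms of $n$, the contraction factor, and the conditioning of the splitting. An example shows that our method can need $n$ subspace steps.

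**Key words.** linear complementarity, quadratic programming, splitting methods, two-phase methods, finite termination, degeneracy

**AMS subject classifications.** 65K05, 65K15, 90C20, 90C33

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, write $w(x)=Mx+q$. This paper deals with the linear complementarity problem

$$\mathrm{LCP}(q,M)\qquad x\ge0,\quad w(x)\ge 0,\quad \langle x,w(x)\rangle=0,$$

and, for symmetric $M$, with the bound-constrained quadratic program

$$\mathrm{BQP}(q,M)\qquad \underset{x\ge 0}{\text{minimize}}\quad f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle .$$

The solutions of the first problem are the zeros of the residual $\phi(x)=\|\min(x,w(x))\|$. For symmetric $M$ they are the first-order solutions of the second.

A two-phase method alternates inexpensive iterations, which predict the active set, with subspace steps, which solve a linear system on the predicted face. Such methods were developed by Moré and Toraldo [15], Kočvara and Zowe [11], and Morales, Nocedal, and Smelyanskiy [14].

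Robinson, Feng, Nocedal, and Pang [18] proved two convergence theorems for general splittings. For $\mathrm{LCP}(q,M)$ they assume that successive splitting steps contract, and conclude that their method stops at a solution or satisfies $\liminf\phi(x^k)=0$ [18, Theorem 3.4]. For $\mathrm{BQP}(q,M)$ their method stops at a first-order solution, finds a ray of unboundedness, or runs forever with all limit points, if any, being first-order solutions [18, Theorem 2.4]. Neither theorem bounds the number of subspace steps.

We strengthen both conclusions for modified algorithms. The prediction phase is continued until the components of the iterate show a gap in size. The indices below the gap are treated as degenerate, which makes the trust-region least-squares problem of [18] rectangular. A single tolerance $\varepsilon$ governs the method, and we prove the following in exact arithmetic.

- For every matrix $M$ and every $\varepsilon\le\varepsilon_M$, at most $n+1$ subspace steps are taken, whatever $q$ and the starting point. An exact solution is returned provided the prediction iteration achieves $\liminf\phi=0$ from every starting point. No contraction or rate is needed (Theorem 2.4).
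- Under a contraction hypothesis with factor $\rho$ that is implied by the one in [18], an explicit tolerance gives at most $n+1$ subspace steps and $O(n(1-\rho)^{-1}\log(n\tau))$ splitting iterations. Here $\tau$, defined in (2.11), involves only the contraction constants and the conditioning of the splitting. Solutions may be degenerate and nonisolated (Theorem 2.8).
- For every symmetric $M$, every splitting allowed in [18, Theorem 2.4], and $\varepsilon\le\varepsilon_M$, the third outcome of that theorem disappears. A first-order solution or a ray is found after at most $n+1$ subspace steps (Theorem 3.3).

From the starting point $0$ the bound is $n$, and Proposition 2.9 shows that it is attained. The first and third results count subspace steps only, and $\varepsilon_M$ may be very small.

Earlier results give rates, or finiteness without a comparable count, or a count for special matrices. Luo and Tseng [13] proved linear convergence of regular splittings for symmetric problems that are bounded below. Sengar, Kumar, and Deepmala [19] obtain linear rates for accelerated splittings in the contractive and positive-definite cases. Calamai and Moré [1] obtain finite termination by minimizing over faces, of which there may be exponentially many. Fischer and Kanzow [6] prove local one-step termination under nonsingularity conditions. Xiao, Zhang, and Zhong [22] give explicit termination bounds for a projected-gradient method with face refinement. Their bounds use error-bound constants of the instance, and require the solve on a correct face to return a solution. Bounds of $n$ or $n+1$ linear solves are known for special classes, such as Z-matrices [2] and absolute value equations satisfying norm conditions that imply unique solvability [16]. We know of no earlier bound of this kind for arbitrary $M$.

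Several ingredients come from elsewhere. Terminating by projection onto a predicted face follows Ye [23], and residual-based identification of degenerate indices is studied in [4]. The use of gaps between magnitudes is modeled on Vavasis and Ye [21]. Lemma 2.3 is related to the decomposition of Frank and Tardos [7], which removes dependence on $q$ by preprocessing when the data are rational, and to a lemma of Goemans used by Radzik [17]. Settling one index per phase, as in Section 2.3, goes back to Tardos [20]; see also [3], and [9, 24] for discounted problems. The column exchanges of Lemma 2.7 adapt the volume argument of Gu and Eisenstat [8].

**Preliminaries.** We use splittings $M=B+C$ with $B\succ0$, meaning that $\langle v,Bv\rangle\ge\lambda\|v\|^2$ for some $\lambda>0$ and all $v$. A *sweep* maps $x$ to the unique solution $T(x)$ of $\mathrm{LCP}(q+Cx,B)$. Multiplying $M,B,C,q$ by a common positive number changes neither $T$ nor the solutions, so we assume throughout that

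$$\|M\|\le 1 .$$

Put $\beta=1+\|B\|$. For $x\ge0$ and $d=T(x)-x$ we have the standard estimates

$$\langle d,w(x)\rangle\le-\lambda\|d\|^2,\qquad \phi(x)/\beta\le\|d\|\le(\beta/\lambda)\,\phi(x).\tag{1.1}$$

To verify them, let $w=w(x)$ and $u=\min(x,w)$. Both $(x+d,\,w+Bd)$ and $(x-u,\,w-u)$ are nonnegative complementary pairs. Thus $\langle d,w+Bd\rangle=-\langle x,w+Bd\rangle\le0$, which gives the first inequality. The second follows from $u=\min(x,w)-\min(x+d,w+Bd)$. Comparing the two pairs gives $\langle d+u,Bd+u\rangle\le0$, so $\lambda\|d\|^2\le\beta\|u\|\|d\|$.

**Notation.** Norms are Euclidean or spectral, and $[v]^+=\max(v,0)$. The submatrix of $M$ with rows $\mathcal R$ and columns $\mathcal I$ is $M_{\mathcal{RI}}$. We let $s$ be the smallest nonzero singular value among all submatrices of $M$, with $s=1$ if $M=0$. The *size* of index $i$ at $y$ is $\sigma_i(y)=\max(y_i,w_i(y))$. Since $\|M\|\le1$, the functions $w$ and $\sigma_i$ are 1-Lipschitz and $\phi$ is 2-Lipschitz.

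## 2. Linear complementarity problems

In this section $M$ need not be symmetric. Section 2.1 states the algorithm and Section 2.2 proves that it is finite. Section 2.3 bounds its total work for contractive splittings, and Section 2.4 gives a worst-case example.

### 2.1. The algorithm

Fix a tolerance

$$0<\varepsilon\le 1/(128n^2).\tag{2.1}$$

A point $y\ge0$ is *separated at level* $t>0$ if $\phi(y)\le t$ and no size $\sigma_i(y)$ lies in the *window* $(t,\,t/\varepsilon^2]$. The purpose of the prediction phase is to find such a point.

The *prediction iteration* may be any rule that generates a sequence of nonnegative points from a nonnegative starting point. Repeated sweeps are the main example. We call it *convergent* if $\liminf\phi=0$ along every such sequence. A sequence that stops at a solution is regarded as constant from then on.

Let $x^k\ge0$ be the current iterate and $r=\phi(x^k)>0$. Define the levels

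$$t_l=\varepsilon^{3l-1}r,\qquad l=1,\dots,n+1.\tag{2.2}$$

Their windows are disjoint subsets of $(0,r]$, because $t_{l+1}/\varepsilon^2=\varepsilon t_l$.

Step 2 starts from $y=x^k$ and proceeds in rounds. In round $l$ we continue the prediction iteration until $\phi(y)\le\varepsilon t_l$. The round *succeeds* if $y$ is then separated at level $t_l$, in which case the phase ends with $t=t_l$. If all $n+1$ rounds fail, we take any level $t$ in (2.2) at which the last $y$ is separated. One exists, since $n$ sizes cannot occupy $n+1$ disjoint windows.

In Step 3 we define

$$\mathcal I=\{i:y_i>t\},\qquad \mathcal A=\{i:w_i(y)>t\},\qquad \mathcal R=\{1,\dots,n\}\setminus\mathcal A,\tag{2.3}$$

and obtain $\hat y$ from $y$ by setting the components outside $\mathcal I$ to zero. The subspace problem is

$$\underset{x}{\text{minimize}}\ \ \tfrac12\|w_{\mathcal R}(x)\|^2\quad\text{subject to}\quad x_i=0\ \ (i\notin\mathcal I),\qquad\|x-\hat y\|\le\Delta=\frac{t}{4\varepsilon^2}.\tag{2.4}$$

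For an index in neither $\mathcal I$ nor $\mathcal A$, it tries to make both $x_i$ and $w_i(x)$ vanish. A feasible point $x$ of (2.4) is *acceptable* if $e=w_{\mathcal R}(x)$ satisfies

$$\|e\|\le\|w_{\mathcal R}(\hat y)\|\qquad\text{and}\qquad\|M_{\mathcal{RI}}^Te\|\le\varepsilon\|e\|.\tag{2.5}$$

**Algorithm 2.1.** Two-phase method for $\mathrm{LCP}(q,M)$.

Input: $x^0\ge0$, a prediction iteration, and $\varepsilon$ satisfying (2.1). For $k=0,1,\dots$:

1. **Termination test:** If $\phi(x^k)=0$, return $x^k$.
2. **Prediction phase:** Perform rounds from $x^k$ to obtain a point $y$ separated at a level $t$ from (2.2).
3. **Subspace step:** Let $x^{k+1}$ be any acceptable point of (2.4).

### 2.2. Finite convergence

We first show that the subspace step is well defined and needs no projection.

**Lemma 2.1.** *Let $y$ be separated at level $t$. Then $\|w_{\mathcal R}(\hat y)\|\le2\sqrt n\,t$, and every minimizer of (2.4) is acceptable. Every acceptable $x$ is nonnegative and satisfies*

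$$\|x-y\|\le\frac{t}{2\varepsilon^2},\qquad x_i>\frac{t}{2\varepsilon^2}\ \ (i\in\mathcal I),\qquad w_i(x)>\frac{t}{2\varepsilon^2}\ \ (i\in\mathcal A),\tag{2.6}$$

$$\phi(x)\le\|e\|\le2\sqrt n\,t.\tag{2.7}$$

*Proof.* Since $\phi(y)\le t$, the sets $\mathcal I$ and $\mathcal A$ are disjoint and $|w_i(y)|\le t$ on $\mathcal R$. Also $\|y-\hat y\|\le\sqrt n\,t$. Hence $b=w_{\mathcal R}(\hat y)$ has norm at most $2\sqrt n\,t$.

Let $x$ be a minimizer, $G=M_{\mathcal{RI}}$, and $p=(x-\hat y)_{\mathcal I}$. Then $e=b+Gp$ and $\|e\|\le\|b\|$. The optimality conditions say that either $G^Te=0$, or $\|p\|=\Delta$ and $G^Te$ is a negative multiple of $p$. In the second case

$$\Delta\|G^Te\|=-\langle e,Gp\rangle=\langle e,b-e\rangle\le\|e\|\|b\|.$$

As $\|b\|/\Delta\le8\sqrt n\,\varepsilon^2\le\varepsilon$, condition (2.5) holds.

Now let $x$ be acceptable. Then $\|x-y\|\le\Delta+\sqrt n\,t\le t/(2\varepsilon^2)$. Separation gives $y_i>t/\varepsilon^2$ on $\mathcal I$ and $w_i(y)>t/\varepsilon^2$ on $\mathcal A$, so (2.6) holds and $x\ge0$. On $\mathcal A$ we have $\min(x_i,w_i(x))=0$. On $\mathcal R$ we have $|\min(x_i,w_i(x))|\le|w_i(x)|$, because $x_i\ge0$. This proves (2.7). ∎

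The next lemma shows that, up to a factor of two, the residual $e$ depends on the previous iterate only through the sets (2.3). Let $L_{\mathcal{IA}}$ be the orthogonal projector onto

$$\{v\in\mathbb R^n: v_{\mathcal A}=0,\ M_{\mathcal{RI}}^Tv_{\mathcal R}=0\}.$$

These projectors form a finite family determined by $M$.

**Lemma 2.2.** *If $\varepsilon\le s/2$, then every acceptable point satisfies $\|L_{\mathcal{IA}}q\|\le\|e\|\le2\|L_{\mathcal{IA}}q\|$.*

*Proof.* With $G=M_{\mathcal{RI}}$, split $e=Gx_{\mathcal I}+q_{\mathcal R}$ into $e'\in\operatorname{range}G$ and $e''\in\ker G^T$. Then $e''$ is the projection of $q_{\mathcal R}$ onto $\ker G^T$, so $\|e''\|=\|L_{\mathcal{IA}}q\|$. Moreover $s\|e'\|\le\|G^Te\|\le\varepsilon\|e\|$, so $\|e'\|\le\|e\|/2$. Both inequalities follow. ∎

We next prove that a finite family of linear maps cannot send one vector to more than $n$ widely separated nonzero magnitudes.

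**Lemma 2.3.** *For every finite family $\mathcal L$ of matrices with $n$ columns there is $H\ge1$ with the following property. There are no $q\in\mathbb R^n$ and $L_0,\dots,L_n\in\mathcal L$ such that*

$$L_nq\ne0\qquad\text{and}\qquad\|L_jq\|>H\|L_{j+1}q\|\quad(0\le j<n).$$

*Proof.* Suppose that $L\in\mathcal L$ vanishes on the common kernel of a nonempty subfamily $\mathcal F$. Then the rows of $L$ are combinations of rows of members of $\mathcal F$. There are finitely many such pairs $(L,\mathcal F)$, so a single $H\ge1$ satisfies

$$\|Lq\|\le H\max_{L'\in\mathcal F}\|L'q\|\tag{2.8}$$

for all of them and all $q$.

Assume that a sequence as in the statement exists, and let $K_j=\bigcap_{i\ge j}\ker L_i$. If $K_j=K_{j+1}$, then (2.8) gives $\|L_jq\|\le H\|L_{j+1}q\|$, which is false. Also $K_n\neq\mathbb R^n$. Thus

$$K_0\subsetneq K_1\subsetneq\dots\subsetneq K_n\subsetneq\mathbb R^n.$$

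A chain of subspaces of $\mathbb R^n$ cannot have $n+1$ strict inclusions. ∎

Let $H$ be the constant for the family $\{L_{\mathcal{IA}}\}$, and define

$$\varepsilon_M=\min\{1/(128n^2),\ s/2,\ 1/H\}.\tag{2.9}$$

We can now prove the main result for $\mathrm{LCP}(q,M)$.

**Theorem 2.4.** *Let $M$ be any real square matrix, scaled so that $\|M\|\le1$, and let $\varepsilon\le\varepsilon_M$. For every $q$, every $x^0\ge0$, and every prediction iteration, Algorithm 2.1 enters Step 2 at most $n+1$ times, and at most $n$ times if $x^0=0$. In particular, if the prediction iteration is convergent, then the algorithm returns an exact solution of $\mathrm{LCP}(q,M)$ after at most $n+1$ subspace steps.*

*Proof.* Let $L_k$ be the projector associated with iteration $k$, and let $\nu_k=\|L_kq\|$. The level used in that iteration is at most $\varepsilon^2\phi(x^k)$. Lemmas 2.1 and 2.2 therefore give

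$$\nu_k\le2\sqrt n\,\varepsilon^2\phi(x^k)\qquad\text{and}\qquad\phi(x^{k+1})\le2\nu_k .$$

Suppose that Step 2 is entered $n+2$ times. Then $\phi(x^1),\dots,\phi(x^{n+1})$ are positive, and hence so are $\nu_0,\dots,\nu_n$. Furthermore,

$$\nu_{k+1}\le4\sqrt n\,\varepsilon^2\nu_k<\varepsilon\nu_k\le\nu_k/H\qquad(0\le k<n).$$

This contradicts Lemma 2.3.

If $x^0=0$, then $\phi(x^0)=\|L_{\mathcal{IA}}q\|$ for $\mathcal I=\emptyset$ and $\mathcal A=\{i:q_i>0\}$. Calling this number $\nu_{-1}$, we apply the same argument to $\nu_{-1},\dots,\nu_{n-1}$.

Finally, if the prediction iteration is convergent, then every round is finite. The algorithm must therefore stop in Step 1. ∎

We add three comments.

- The theorem covers noncontractive methods. For example, the extragradient method [12] with a small enough step is convergent for every solvable problem with $M$ positive semidefinite.
- The value of $\varepsilon_M$ need not be known. The proof allows the tolerance to vary with $k$. If $\varepsilon_k\downarrow0$, then at most $n+1$ subspace steps are taken once $\varepsilon_k\le\varepsilon_M$, so the total is still bounded independently of $q$ and $x^0$.
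- Suppose that $nU M$ is an integer matrix with entries at most $U$ in magnitude, where $U\ge1$. Then one may take $\log(1/\varepsilon_M)=O(n^2\log(2nU))$. Indeed, put $D=(nU)^n$. The nonzero singular values of an integer matrix have product at least one, so $s\ge1/D$. By Cramer's rule, the range of each $L_{\mathcal{IA}}$ has an integer basis with entries at most $D$ in magnitude. A sum of such ranges has a basis matrix $V$ made of these vectors, whose smallest singular value is at least $(nD)^{1-n}$. Since $\|V^Tq\|\le nD\max_{L'\in\mathcal F}\|L'q\|$, inequality (2.8) holds with $H=(nD)^n$.

When $M$ has no zero principal minor, the same count holds for the classical subspace step, on which the computations in [18] are based. That step maps $y\ge0$ to the point $x$ given by

$$\mathcal I=\{i:y_i>0\},\qquad x_{\mathcal I}=[-M_{\mathcal{II}}^{-1}q_{\mathcal I}]^+,\qquad x_i=0\ \ (i\notin\mathcal I).\tag{2.10}$$

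**Proposition 2.5.** *Let all principal minors of $M$ be nonzero, and let $B\succ0$. There is $\delta>0$, depending only on $M$ and $B$, with the following property. If each $x^{k+1}$ is obtained by applying (2.10) to $y=T(z)$, for some $z\ge0$ with $\phi(z)\le\delta\phi(x^k)$, then $\phi(x^k)=0$ for some $k\le n+1$.*

*Proof.* We have $w_{\mathcal I}(y)=(C(y-z))_{\mathcal I}$ and $-M_{\mathcal{II}}^{-1}q_{\mathcal I}=y_{\mathcal I}-M_{\mathcal{II}}^{-1}w_{\mathcal I}(y)$. Hence $\|x^{k+1}-y\|\le\|C\|\|y-z\|/s$. By (1.1),

$$\phi(x^{k+1})\le\kappa\,\phi(z)\le\kappa\delta\,\phi(x^k),\qquad\kappa=1+2(1+\|C\|/s)\beta/\lambda .$$

Once $\mathcal I$ and the branches of the componentwise maximum and minimum are fixed, $\min(x^{k+1},w(x^{k+1}))$ is linear in $q$. Thus $\phi(x^{k+1})=\|Lq\|$ for some $L$ in a finite family determined by $M$. Let $H'$ be the constant of Lemma 2.3 for this family, and take $\delta<1/(\kappa H')$. Then $\phi(x^1),\dots,\phi(x^{n+1})$ cannot all be positive. ∎

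### 2.3. Contractive splittings

We now let the prediction iteration consist of sweeps, and show that a contraction hypothesis makes the constants $s$ and $H$ unnecessary.

**Assumption 2.1.** *We have $B\succ0$, and there are $\Gamma\ge1$ and $\rho\in(0,1)$ such that*

$$\|T^{j+1}(x)-T^j(x)\|\le\Gamma\rho^j\|T(x)-x\|\qquad\text{for all }x\ge0\text{ and }j\ge0.$$

Assumption 3.1 of [18] implies this with $\Gamma=1$. So does contractivity of $T$ in any norm, for a suitable $\Gamma$.

Even the assumption of [18] allows an unbounded, nonconvex solution set. For instance, take $n=2$, $B=I$, and, before scaling, $w(x)=(0,\ x_1/2+x_2-1)$. Successive steps contract by the factor $1/2$, and the solutions are the points $(x_1,[1-x_1/2]^+)$ with $x_1\ge0$.

By (1.1), Assumption 2.1 gives, for $x\ge0$,

$$\|T^j(x)-x\|\le\tau\phi(x),\qquad\phi(T^j(x))\le\tau\rho^j\phi(x),\qquad\text{where }\ \tau=\frac{\Gamma\beta^2}{\lambda(1-\rho)}.\tag{2.11}$$

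Let $\mathcal I^k$ and $\mathcal A^k$ be the sets (2.3) of iteration $k$. Put $\mathcal D^k=\mathcal I^k\cup\mathcal A^k$ and $\mathcal D^{-1}=\emptyset$.

**Lemma 2.6.** *Let Assumption 2.1 hold, let $\varepsilon\le1/(2\tau)$, and suppose that $\phi(x^{k+1})>0$. Then every index in $\mathcal D^k$ has size greater than $\phi(x^{k+1})$ throughout the next prediction phase. Moreover $\mathcal I^k\subseteq\mathcal I^{k+1}$ and $\mathcal A^k\subseteq\mathcal A^{k+1}$, and at least one inclusion is strict.*

*Proof.* Let $x=x^{k+1}$, and let $t,\mathcal I,\mathcal A,\mathcal R,e$ belong to iteration $k$. By (2.7), $e\neq0$. By (2.11) and (2.7), every point $y$ of the next prediction phase satisfies

$$\|y-x\|\le\tau\|e\|\le\sqrt n\,t/\varepsilon\le t/(4\varepsilon^2).$$

It follows from (2.6) that $y_i$ for $i\in\mathcal I$, and $w_i(y)$ for $i\in\mathcal A$, exceed $t/(4\varepsilon^2)\ge2\sqrt n\,t\ge\phi(x)$. The next level satisfies $t'\le\varepsilon^2\phi(x)$, so this proves the first claim and both inclusions.

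Suppose that both inclusions are equalities, and let $y$ be the last point of the phase. Then $w_{\mathcal R}(\hat y)=e+M_{\mathcal{RI}}(y-x)_{\mathcal I}$, and (2.5) gives

$$\langle e,w_{\mathcal R}(\hat y)\rangle\ge(1-\varepsilon\tau)\|e\|^2\ge\tfrac12\|e\|^2 .$$

But Lemma 2.1 gives $\|w_{\mathcal R}(\hat y)\|\le2\sqrt n\,t'\le2\sqrt n\,\varepsilon^2\|e\|<\frac12\|e\|$, a contradiction. ∎

Because the sets are nested, the subspace steps can share their linear algebra. Below, an operation is an addition, subtraction, multiplication, division, or comparison.

**Lemma 2.7.** *Let Assumption 2.1 hold and let $\varepsilon\le1/(2\tau)$. Acceptable points for all subspace steps of a run can be computed with $O(n^3\log(1/\varepsilon))$ operations in total.*

*Proof.* Let $a_1,\dots,a_{2n}$ be the columns of $[M\ \ I]$; each has norm at most one. Put $\theta=\varepsilon/(8n)$ and $\mathcal J=\mathcal I\cup\{n+i:i\in\mathcal A\}$.

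We maintain a set $\mathcal K\subseteq\mathcal J$ indexing linearly independent columns, which form a matrix $Z$. It is initially empty, and Lemma 2.6 allows us to carry it from one iteration to the next. Before each subspace step, perform the following exchanges while one applies:

- add $j\in\mathcal J\setminus\mathcal K$ if $a_j$ is at distance more than $2\theta$ from the range of $Z$;
- delete $j\in\mathcal K$ if $a_j$ is at distance less than $\theta/2$ from the span of the other columns of $Z$.

Each exchange at least doubles $\theta^{-|\mathcal K|}\det(Z^TZ)^{1/2}$. This quantity starts at $1$ and is at most $\theta^{-n}$ by Hadamard's inequality. So the whole run has at most $n\log_2(1/\theta)$ exchanges.

We store $S=(Z^TZ)^{-1}$ and $(I-ZSZ^T)[M\ \ I]$. The squared distances are the reciprocal diagonal entries of the first matrix and the squared column norms of the second. Both matrices are updated by bordering and rank-one formulas in $O(n^2)$ operations per exchange.

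When no exchange applies, each row of $SZ^T$ has norm $S_{jj}^{1/2}\le2/\theta$. Define $b\in\mathbb R^n$ by $b_{\mathcal R}=w_{\mathcal R}(\hat y)$ and $b_{\mathcal A}=0$. Compute $p=-SZ^Tb$ and $v=b+Zp$. Obtain $x$ by adding to $\hat y$ the entries of $p$ that belong to columns of $M$. This takes $O(n^2)$ operations, and by Lemma 2.6 it is done at most $n+1$ times.

It remains to check that $x$ is acceptable. By Lemma 2.1 and (2.1),

$$\|x-\hat y\|\le\frac{2\sqrt n}{\theta}\,2\sqrt n\,t=\frac{32n^2t}{\varepsilon}\le\Delta .$$

The columns of $Z$ taken from the identity vanish on $\mathcal R$. Hence $e=v_{\mathcal R}$ and $\|e\|\le\|v\|\le\|b\|$.

Since $v$ is orthogonal to the range of $Z$, we have $|\langle a_j,v\rangle|\le2\theta\|v\|$ for all $j\in\mathcal J$. Thus $\|v_{\mathcal A}\|$ and $\|(M^Tv)_{\mathcal I}\|$ are both at most $\varepsilon\|v\|/4$. It follows that $\|v\|\le2\|e\|$ and

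$$\|M_{\mathcal{RI}}^Te\|\le\|(M^Tv)_{\mathcal I}\|+\|v_{\mathcal A}\|\le\varepsilon\|e\|.\qquad∎$$

The following theorem applies, in particular, under the hypotheses of [18, Theorem 3.4].

**Theorem 2.8.** *Let Assumption 2.1 hold, let the prediction iteration consist of sweeps, and let $\varepsilon=\min\{1/(128n^2),1/(2\tau)\}$. From any $x^0\ge0$, Algorithm 2.1 returns an exact solution of $\mathrm{LCP}(q,M)$ after at most $n+1$ subspace steps ($n$ if $x^0=0$) and at most*

$$(2n+1)\left\lceil\frac{4\ln(1/\varepsilon)}{1-\rho}\right\rceil$$

*sweeps. If $B$ is triangular, the run can be carried out in $O(n^3(1-\rho)^{-1}\log(n\tau))$ operations.*

*Proof.* Let $m=\lceil4\ln(1/\varepsilon)/(1-\rho)\rceil$, so that $\tau\rho^m\le\varepsilon^3$. Round $l$ begins with $\phi\le\varepsilon^{3l-3}r$ and ends when $\phi\le\varepsilon^{3l}r$. By (2.11) it takes at most $m$ sweeps.

Lemma 2.6 gives $|\mathcal D^k|\ge|\mathcal D^0|+k$, so there are at most $n+1$ subspace steps. If $x^0=0$ is not a solution, then $\mathcal D^0\ne\emptyset$. Otherwise Lemma 2.1 would give $\|q\|\le2\sqrt n\,\varepsilon^2\phi(0)<\|q\|$. In this case there are at most $n$ steps.

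We next count the rounds. If round $l$ of iteration $k$ fails, then some index $i$ has its size in $(t_l,t_l/\varepsilon^2]$. By Lemma 2.6, $i\notin\mathcal D^{k-1}$. By (2.11), the rest of the phase stays within $\tau\varepsilon t_l\le t_l/2$ of the current point. The size of $i$ therefore remains above $t_l/2>t_{l+1}/\varepsilon^2$, and $i$ causes no later failure in this phase.

Consequently one of the $n+1$ rounds succeeds, and each failed round is charged to a different index of $\mathcal D^k\setminus\mathcal D^{k-1}$. The run has at most $n$ failed rounds and $n+1$ successful ones, which gives the bound on sweeps.

For triangular $B$, a sweep and the accompanying tests cost $O(n^2)$ operations. Square roots are avoided by comparing squares. Lemma 2.7 accounts for the remaining work. ∎

### 2.4. A worst-case example

The count $n$ cannot be lowered by decreasing $\varepsilon$. Nor can it be lowered by combining the classical step with any fixed number of sweeps. For $\eta\in(0,1)$ let

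$$M=\tfrac18\operatorname{tridiag}(-1,4,-1),\qquad B=I,\qquad x^*=(1,\eta,\dots,\eta^{n-1}),\qquad q=-Mx^*,\qquad x^0=0.$$

Here $M$ is symmetric and positive definite, $I-M$ is entrywise nonnegative, and $\|I-M\|\le3/4$. Thus $T$ is a contraction with fixed point $x^*$. Since $\phi(x)=\|x-T(x)\|$, we have $\|x-x^*\|\le4\phi(x)$.

**Proposition 2.9.** *For these data the following hold.*

*(a) If $\eta\le\varepsilon^{3n+2}/8$, then Algorithm 2.1 needs at least $n$ subspace steps to terminate.*

*(b) If $\eta\le2^{-m-2}$, then a method that alternates at most $m$ sweeps with the step (2.10) needs at least $n$ such steps to reach $x^*$.*

*Proof.* For (a), suppose that $k<n$ and $x^k$ is supported in $\{1,\dots,k\}$. Then $\phi(x^k)\ge\eta^k/4$, so the algorithm continues, and its level satisfies $t\ge\varepsilon^{3n+2}\eta^k/4\ge2\eta^{k+1}$. Since $\phi(y)\le\varepsilon t$, every $i\ge k+2$ has $y_i\le\eta^{k+1}+4\varepsilon t\le t$. Thus $x^{k+1}$ is supported in $\{1,\dots,k+1\}$, and induction proves (a).

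For (b), we show that after $k<n$ subspace steps the iterate lies between $0$ and $x^*$ and is supported in $\{1,\dots,k\}$. Assume this for some $k$, and let $h=x^*-y$ be the error during the following sweeps. A sweep replaces $h$ by $\min(x^*,(I-M)h)\ge h/2$. Hence $0\le y\le x^*$ and $h_i\ge2^{-m}x_i^*$ for $i\ge k+1$ throughout. In particular, $x^*$ is not reached.

If $i\ge k+2$ and $y_i=0$, then

$$((I-M)h)_i\ge\tfrac12x_i^*+2^{-m-3}x^*_{i-1}\ge x_i^*,$$

so $y_i$ remains zero. The next subspace step therefore has $\mathcal I\subseteq\{1,\dots,k+1\}$. It keeps the iterate below $x^*$, because

$$-M_{\mathcal{II}}^{-1}q_{\mathcal I}=x^*_{\mathcal I}+M_{\mathcal{II}}^{-1}M_{\mathcal I\mathcal I^c}\,x^*_{\mathcal I^c},$$

where $M_{\mathcal{II}}^{-1}\ge0$ by the Neumann series and $M_{\mathcal I\mathcal I^c}\le0$. ∎

## 3. Bound-constrained quadratic programming

Let $M$ now be symmetric, with no condition on its inertia. The objective may be unbounded below, and first-order solutions need not exist. Section 3.1 adapts Algorithm 2.1 to this situation, and Section 3.2 proves that the result is finite.

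### 3.1. The algorithm

The prediction iteration is the Cauchy step of [18]. At $y\ge0$ we compute $d=T(y)-y$ and minimize $f(y+\alpha d)$ over all $\alpha\ge0$ with $y+\alpha d\ge0$. If there is no minimizer, then $f$ tends to $-\infty$ along this feasible ray, and we stop. The Cauchy step may be followed by any feasible move that does not increase $f$, such as the projected searches of [18].

The values of $f$ could still tend to $-\infty$ without a ray being found. To handle this, we interrupt the prediction phase as soon as

$$f(y)<-\Theta\|q\|^2,\qquad\Theta=2\varepsilon^{-6n-4},\tag{3.1}$$

and perform a *ray step*, as follows. Compute $z=[y-My]^+$. If $\langle z,Mz\rangle<0$, put $u=z$. Otherwise put $r=-\langle q,y\rangle/\|q\|$, and choose a level from (2.2) at which $y$ is separated for the homogeneous problem $\mathrm{LCP}(0,M)$. Let $u$ be the result of one subspace step from $y$ for that problem.

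**Algorithm 3.1.** Two-phase method for $\mathrm{BQP}(q,M)$.

Input: $x^0\ge0$, a splitting with $B\succ0$, and $0<\varepsilon\le\varepsilon_M$. For $k=0,1,\dots$:

1. **Termination test:** If $\phi(x^k)=0$, return $x^k$.
2. **Prediction phase:** Perform Step 2 of Algorithm 2.1 with Cauchy steps. If a Cauchy step finds a ray, return it. If (3.1) occurs, perform the ray step and return $\{\alpha u:\alpha\ge0\}$.
3. **Subspace step:** Let $x^{k+1}$ be any acceptable point of (2.4).

### 3.2. Finite convergence

We begin with a form of the Cauchy decrease estimate [18, Lemma 2.2].

**Lemma 3.1.** *A Cauchy step from $y$ that does not find a ray decreases $f$ by at least $c\,\phi(y)^2$, where $c=\lambda\min(1,\lambda)/(2\beta^2)$.*

*Proof.* The step length $\alpha=\min(1,\lambda)$ is feasible. By (1.1) and $\|M\|\le1$,

$$f(y+\alpha d)-f(y)\le-\alpha\lambda\|d\|^2+\tfrac12\alpha^2\|d\|^2\le-\tfrac12\alpha\lambda\|d\|^2\le-c\,\phi(y)^2.\qquad∎$$

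The next lemma shows that at most one subspace step turns a sufficiently low objective value into a certificate of unboundedness.

**Lemma 3.2.** *Let $\varepsilon\le\varepsilon_M$, and let $y\ge0$ satisfy (3.1). Then the ray step is well defined, $u\ge0$, and $f(\alpha u)\to-\infty$ as $\alpha\to\infty$.*

*Proof.* The claim is clear if $\langle z,Mz\rangle<0$, so assume otherwise. Let $Q(x)=\frac12\langle x,Mx\rangle$, and let $\phi_0$ be the residual of $\mathrm{LCP}(0,M)$. Then $\phi_0(y)=\|z-y\|$. Applying (1.1) with $B=I$ and $q=0$ gives

$$0\le Q(z)\le Q(y)-\tfrac12\phi_0(y)^2.$$

Put $\gamma=-\langle q,y\rangle$. By (3.1), $\gamma>Q(y)+\Theta\|q\|^2\ge0$. Hence $q\ne0$, $r>0$, and $r^2=\gamma^2/\|q\|^2>\Theta\gamma$. Therefore

$$\phi_0(y)^2\le2Q(y)<2\gamma<2r^2/\Theta=t_{n+1}^2 .$$

One of the $n+1$ windows contains no size, so $y$ is separated for $\mathrm{LCP}(0,M)$ at some level $t\le\varepsilon^2r$.

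Lemmas 2.1 and 2.2, applied with $q=0$, give $u\ge0$, $\phi_0(u)=0$, and $\|u-y\|\le r/2$. Thus $\langle u,Mu\rangle=0$ and

$$\langle q,u\rangle\le-\gamma+\tfrac12r\|q\|=-\tfrac12\gamma<0.$$

It follows that $f(\alpha u)=\alpha\langle q,u\rangle\to-\infty$. ∎

The main result for $\mathrm{BQP}(q,M)$ is as follows.

**Theorem 3.3.** *Let $M=B+C$ be any symmetric matrix, scaled so that $\|M\|\le1$, with $B\succ0$, and let $\varepsilon\le\varepsilon_M$. For every $q$ and every $x^0\ge0$, Algorithm 3.1 terminates after finitely many Cauchy steps and at most $n+1$ subspace steps ($n$ if $x^0=0$), including any taken in the ray step. It returns either an exact first-order solution of $\mathrm{BQP}(q,M)$ or a feasible ray on which $f$ is unbounded below. If also $\varepsilon\le c$, then every completed iteration satisfies*

$$f(x^{k+1})\le f(x^k)-\tfrac12c\,\phi(x^k)^2.$$

*Proof.* During a prediction phase, every Cauchy step starts from a point with $\phi(y)>\varepsilon t_{n+1}$. By Lemma 3.1 it finds a ray or lowers $f$ by at least $c(\varepsilon t_{n+1})^2$. Since (3.1) interrupts the phase, every phase is finite.

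Until it stops, Algorithm 3.1 is an instance of Algorithm 2.1. By Theorem 2.4 it enters Step 2 at most $n+1$ times, or $n$ times if $x^0=0$. Each entry leads to at most one subspace step, taken either in Step 3 or in the ray step. The output is correct by Step 1, the definition of the Cauchy step, and Lemma 3.2.

For the last claim, let $y$ be the final point of prediction phase $k$, and let $x=x^{k+1}$. The phase begins with a Cauchy step, so $f(y)\le f(x^k)-c\,\phi(x^k)^2$. By symmetry of $M$,

$$f(x)-f(y)=\tfrac12\langle w(x)+w(y),\,x-y\rangle.$$

The terms with $i\in\mathcal A$ are nonpositive, since there $x_i=0\le y_i$ and both $w_i(x)$ and $w_i(y)$ are positive. For the other terms we use (2.6), (2.7), and $\|w_{\mathcal R}(y)\|\le\sqrt n\,t$. With $t\le\varepsilon^2\phi(x^k)$, this gives

$$f(x)-f(y)\le\frac{3\sqrt n\,t^2}{4\varepsilon^2}\le\tfrac34\sqrt n\,\varepsilon^2\phi(x^k)^2\le\tfrac12c\,\phi(x^k)^2.\qquad∎$$

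We add two comments.

- If $f$ is bounded below on the orthant, then the algorithm returns an exact first-order solution, even when the level sets are unbounded. As in [18], this point need not be a local minimizer.
- The theorem does not bound the number of Cauchy steps uniformly in $q$. A polynomial bound on the total work would be surprising, since finding a first-order solution of the closely related problem on a box is CLS-complete [5].

## 4. Conclusions

The convergence proofs of Robinson et al. [18] rest on the splitting iterations, and treat the subspace phase as an acceleration that must not interfere with them. We have shown that a suitably defined subspace phase carries a guarantee of its own. After such a step, the least-squares residual is comparable to one of finitely many seminorms of $q$, and these take values on at most $n$ widely separated scales. With a tolerance depending only on $M$, at most $n+1$ subspace steps therefore make any convergent prediction iteration finite. For symmetric $M$, the same number produces a first-order solution or a ray.

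For contractive splittings we also bounded the total work, without condition numbers of submatrices or a complementarity margin. For general matrices our tolerance is conservative, and we have not tested the algorithms numerically. It remains open whether $\varepsilon_M$ can be replaced by a much larger explicit value for noncontractive classes such as the positive-semidefinite matrices.
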